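# MINIMAX RATES FOR INTERQUANTILE DIFFERENCES IN MULTIPLE QUANTILE REGRESSION WITH HIGH DIMENSIONAL COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately the changes of a sparse quantile regression model between neighboring quantile levels can be estimated. Suppose that $s$ of the $p$ coefficients are non-zero, and that $b$ of them change between two levels at distance $\Delta$. With $r=\sqrt{s\log p/n}$ and $r_b=\sqrt{b\log p/n}$, the minimax $\ell_2$ rate for the change is
$$\min\{\sqrt{\Delta}\,r_b,\ \Delta r_b^{2/3}\}+r\min\{\Delta,\ r^{2/3}\}.$$
The main theorem of Park, He and Zhou (2017) gives the rate $r$. We construct a Dantzig–type joint estimator that attains the new rate at all adjacent pairs of levels, keeps the rate $r$ at each level, and needs a weaker design condition. The lower bound matches up to constants for two levels, and up to a factor of at most $(\log n)^{1/6}$ on equally spaced grids. We also obtain model selection consistency under a signal condition that is optimal for bounded $b$.

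*Key words and phrases:* Fused lasso, high dimensional data, minimax rate, model selection, quantile regression, stability.

## 1. Introduction

A main reason for fitting quantile regression at several levels is to learn which covariate effects change across the conditional distribution, and by how much. The relevant parameters are the differences $\beta(\tau_k)-\beta(\tau_{k-1})$. We study them when the number of covariates $p$ may far exceed the sample size $n$.

Estimation of the coefficient vectors themselves is well understood. Belloni and Chernozhukov (2011) obtain the rate $r=\sqrt{s\log p/n}$ for $s$-sparse vectors, uniformly in the level. Wang and He (2024) relax the conditions and show that this rate is nearly minimax. Under minimum signal conditions, Zheng, Peng and He (2015), Tan, Wang and Zhou (2022), and Jacobson, Ham and Sherwood (2026) establish oracle properties. Jiang, Wang and Bondell (2013) penalize interquantile differences for fixed $p$. Park, He and Zhou (2017), henceforth PHZ, do so in high dimensions with $K$ levels. They bound the estimation error and the spurious variation across levels, and they identify the changing coefficients.

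The error bound that PHZ provide for a difference does not shrink with the spacing $\Delta$ of the levels. The difference itself is of order $\Delta$, so the bound is uninformative once $\Delta\ll r$. The same loss occurs in the analyses of difference quotients by Zhao, Kolar and Liu (2014) and Belloni, Chernozhukov and Kato (2019). For fixed $p$, the errors at nearby levels are known to largely cancel (Hendricks and Koenker (1992); Rothe and Wied (2020)). To our knowledge, the optimal rate in the sparse model has not been determined.

In this paper, we find that rate and attain it by minimizing the penalty of PHZ over a new feasible region. For $\Delta\asymp1/K$, and without any extra sparsity of the differences, the comparison is as follows. The last three rows improve further when few coefficients change.

| Order of | PHZ | This paper |
|---|---|---|
| $\ell_2$ error at each level | $r$ | $r$ |
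| $\ell_2$ error of each difference | $r$ | $\min\{r/\sqrt K,\ r^{2/3}/K\}$ |
| Total spurious variation, equal weights | $\sqrt s\,Kr$ | $\sqrt s\min\{\sqrt K r,\ r^{2/3}\}$ |
| Slope sufficient to identify a change | $Kr$ | $\min\{\sqrt K r,\ r^{2/3}\}$ |

Several ingredients come from earlier work. Schmidt and Zhu (2016) fit quantile spacings to the residuals from a neighboring quantile. Our bias correction has the same purpose as the orthogonal scores of Belloni, Chernozhukov and Kato (2019). Its sequential sign rule adapts approachability and defensive forecasting (Blackwell (1956); Vovk, Takemura and Shafer (2005); Noarov et al. (2023)). One of our lower bounds hides a sparse signal in the noise, as in Verzelen (2012) and Comminges et al. (2021).

Section 2 gives the model and the optimization problem, and Section 3 states the main theorem. Section 4 constructs the feasible region. Section 5 treats lower bounds and model selection, and Section 6 concludes. All proofs follow under Supplementary Materials.

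## 2. Model and Method

The design $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times p}$ is fixed, and its columns have $\ell_2$ norm $\sqrt n$. The responses are independent, with distribution functions $F_i$ satisfying
$$F_i\big(x_i^T\beta(\tau_k)\big)=\tau_k\qquad(i=1,\dots,n;\ k=1,\dots,K),\tag{2.1}$$
where $0<\tau_1<\dots<\tau_K<1$ and $2\le K\le p$. Linearity is not assumed at other levels. Put
$$\Delta_k=\tau_k-\tau_{k-1},\qquad\delta^{(k)}=\beta(\tau_k)-\beta(\tau_{k-1}).$$
Let $T^{(k)}$ and $B^{(k)}$ be the supports of $\beta(\tau_k)$ and $\delta^{(k)}$. We assume that $|T^{(k)}|\le s$ and $|B^{(k)}|\le b$, for integers with $1\le b\le2s<p$. The choice $b=2s$ is always valid, and gives the model of PHZ. Define
$$r=\sqrt{\frac{s\log p}{n}},\qquad r_b=\sqrt{\frac{b\log p}{n}},\qquad \Phi_b(\Delta)=\min\{\sqrt\Delta\,r_b,\Delta r_b^{2/3}\}+r\min\{\Delta,r^{2/3}\}.\tag{2.2}$$

Let $N_m(v)=\|Xv\|_2/\sqrt n+\|v\|_1/\sqrt m$. Given non-negative weights and $\lambda\ge0$, we solve
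$$\min_{\beta^{(1)},\dots,\beta^{(K)}}\ \sum_{k=1}^K\sum_{j=1}^pw_j^{(k)}|\beta_j^{(k)}|+\lambda\sum_{k=2}^K\sum_{j=1}^pv_j^{(k)}\frac{|\beta_j^{(k)}-\beta_j^{(k-1)}|}{\Delta_k},\tag{2.3}$$
$$\text{s.t. }\forall k,\quad N_s(\beta^{(k)}-\tilde\beta^{(k)})\le\Lambda r,\qquad N_b(\beta^{(k)}-\beta^{(k-1)}-\tilde\delta^{(k)})\le\Lambda\Phi_b(\Delta_k).\tag{2.4}$$
Here $\Lambda$ is a constant, and $\tilde\beta^{(k)},\tilde\delta^{(k)}$ are the initial estimates of Section 4. The objective is that of PHZ, whose constraints involve one level at a time. We write $\hat\beta^{(k)}$ for a solution, and $\hat\delta^{(k)}=\hat\beta^{(k)}-\hat\beta^{(k-1)}$.

### 2.1. Notations

Let $L=\log p$, and let $\mathbf e_j$ be the $j$th unit vector. The symbols $\vee$ and $\wedge$ denote maximum and minimum. For $a\in\mathbb R^n$, define the norms
$$|a|_m=\Big(\frac1n\sum_i|a_i|^m\Big)^{1/m},\qquad |a|_*=\min_{a'\in\mathbb R^n}\Big\{|a'|_3+\frac{|a-a'|_2}{r}\Big\}.$$
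For $r\le1$, we have $|a|_2\le|a|_*\le|a|_3$. The positive constants $c$ and $C$ may change from line to line. They depend only on the constants $\overline f,\underline f,c_0,\kappa,Q$ introduced next.

## 3. Theoretical Properties

**Condition 1.** [On the conditional density] Each $F_i$ has a continuously differentiable density with $f_i\le\overline f$, $|f_i'|\le\overline f$, and $\min_kf_i(x_i^T\beta(\tau_k))\ge\underline f>0$.

**Condition 2.** [On the design] For some $c_0>1$, $\kappa>0$, and $Q\ge1$:

(a) $|Xv|_2\ge\kappa\|v_J\|_2$ whenever $|J|\le2s$ and $\|v_{J^c}\|_1\le c_0\|v_J\|_1$;

(b) $|Xv|_*\le Q|Xv|_2$ whenever $\|v\|_0\le2s$.

**Condition 3.** [On the sparsity] $r\le c_1$, for a sufficiently small $c_1$ depending only on $\overline f,\underline f,c_0,\kappa,Q$.

Condition 1 is that of PHZ. Condition 2(a) is the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009). PHZ use it with $c_0>1$ for equal weights and in their selection theorem.

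Condition 2(b) follows from their restricted nonlinear impact condition, which bounds $|Xv|_3/|Xv|_2$. It is strictly weaker. For random sign designs, it holds once $n\ge Cs\log p$ (Section S3). In contrast, aligning $v$ with one row shows that $|Xv|_3/|Xv|_2$ is unbounded when $s\gg n^{2/3}$.

### 3.1. Main results

Let $W_1$ be the largest weight in (2.3) on the sets $T^{(k)}$ and $B^{(k)}$, and let $W_2$ be the smallest weight off these sets.

**Theorem 1.** *Suppose that Conditions 1–3 hold. The constants $\Lambda$ in (2.4) and $\Lambda_1,\Lambda_2,\Lambda_3$ in Section 4 can be chosen, depending only on $\overline f,\underline f,c_0,\kappa,Q$, so that the following holds with probability at least $1-p^{-2}$. The true coefficients satisfy (2.4), and every point satisfying (2.4) obeys, for all $k$,*
$$\|\hat\beta^{(k)}-\beta(\tau_k)\|_2+s^{-1/2}\|\hat\beta^{(k)}-\beta(\tau_k)\|_1\le Cr,\tag{3.1}$$
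$$\|\hat\delta^{(k)}-\delta^{(k)}\|_2+b^{-1/2}\|\hat\delta^{(k)}-\delta^{(k)}\|_1\le C\Phi_b(\Delta_k).\tag{3.2}$$
*Moreover, for all $\lambda\ge0$ and all possibly data-dependent weights with $W_2>0$, every solution of (2.3)–(2.4) obeys*
$$\sum_{k=1}^K\big\|\hat\beta^{(k)}_{(T^{(k)})^c}\big\|_1+\lambda\sum_{k=2}^K\frac{\big\|\hat\delta^{(k)}_{(B^{(k)})^c}\big\|_1}{\Delta_k}\le C\frac{W_1}{W_2}\Big\{K\sqrt s\,r+\lambda\sqrt b\sum_{k=2}^K\frac{\Phi_b(\Delta_k)}{\Delta_k}\Big\}.\tag{3.3}$$

Inequality (3.1) is the first conclusion of Theorem 1 of PHZ at its best tuning. Their second conclusion bounds the left side of (3.3) by $C(W_1/W_2)K\sqrt s\,r$, under a weight condition that forces $\lambda\le0.4\min_k\Delta_k$. Since
$$\Phi_b(\Delta)\le3\min\{\sqrt\Delta\,r,\ \Delta r^{2/3}\},$$
inequality (3.3) gives the same bound for all $\lambda\le(\min_k\Delta_k)^{1/2}\vee r^{1/3}$, without that condition.

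The main gain is (3.2). Summing it over $k$ and using $\sum_k\Delta_k\le1$ gives
$$\sum_{k=2}^K\|\hat\delta^{(k)}-\delta^{(k)}\|_1\le C\sqrt b\,\big\{(\sqrt K r_b\wedge r_b^{2/3})+r\big\}.$$
The total variation of the estimation error across levels therefore has a bound that is free of $K$.

**Remark 1.** Lepski's device removes the need to know $b$ in (3.1)–(3.2). Let $\mathcal R(b')$ be the region (2.4) computed with $b'$ in place of $b$. Take the smallest $\hat b$ for which $\bigcap_{b'=\hat b}^{2s}\mathcal R(b')$ is non-empty, and choose any point of this set. With probability at least $1-1/p$, the truth lies in $\mathcal R(b')$ for all $b'\ge b$. Then $\hat b\le b$, so the chosen point lies in $\mathcal R(b)$.

## 4. Implementation

**Step 1. Obtain initial estimates.** Assign each observation to $I_1$ or $I_2$ by an independent fair coin. With $\rho_\tau(t)=t(\tau-1\{t\le0\})$, let
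$$\tilde\beta^{(k)}\in\arg\min_\beta\ \frac1n\sum_{i\in I_1}\rho_{\tau_k}(y_i-x_i^T\beta)+\Lambda_1\sqrt{L/n}\,\|\beta\|_1.$$

Steps 2 and 3 are run for each $k\ge2$. Write $\tau=\tau_{k-1}$, $\Delta=\Delta_k$, $D=\overline f/\underline f^2$, and
$$u_i=y_i-x_i^T\tilde\beta^{(k-1)},\qquad u_i^+=y_i-x_i^T\tilde\beta^{(k)}\qquad(i\in I_2).$$
Call the pair of levels *wide* if $\Delta>r^{2/3}\vee(b/s)$.

**Step 2. Choose the corrections $\zeta_i$.** If the pair is not wide, set all $\zeta_i=0$.

Otherwise, let $\mathcal Z$ be the set of non-zero integer vectors $z$ with $\|z\|_1\le2s$. For $z,z'\in\mathcal Z$, form $\alpha\in\mathbb R^n$ by truncating the numbers
$$r^{4/3}\,\frac{(x_i^Tz)(x_i^Tz')}{|Xz|_*\,|Xz'|_*}$$
to $[-1,1]$. Let $\mathcal A$ be the set of these vectors. With $\omega_i=|\alpha_i|^{1/2}$, define
$$S_i(\alpha)=\operatorname{sgn}(\alpha_i)\,\omega_i\big[1\{0<u_i^+\le\omega_i\}-(1+\zeta_i)1\{0<u_i\le\omega_i\}\big],$$
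$$M_i(\alpha)=\exp\Big\{\sum_{l\in I_2,\,l<i}S_l(\alpha)-\Lambda_2\sum_{l\in I_2,\,l\le i}\omega_l^3\Big\}.$$
Going through $I_2$ in increasing order, set $\zeta_i=D\Delta$ if $\sum_{\alpha\in\mathcal A}\alpha_iM_i(\alpha)\ge0$, and $\zeta_i=-D\Delta$ otherwise.

**Step 3. Estimate the difference.** Let $h=\Delta\vee r_b^{2/3}\vee r$. Let $U=2h/\underline f$ if $\Delta\le3/(8D)$, and $U=\infty$ otherwise. Put
$$\mathcal L(\theta)=\frac1n\sum_{i\in I_2}\Big[1\{u_i>0\}(x_i^T\theta-u_i)_+-x_i^T\theta\,\big\{h+\zeta_i(1\{u_i\le0\}-\tau)\big\}\Big].\tag{4.1}$$
Let $\hat\theta$ minimize
$$\mathcal L(\theta)+\Lambda_3\frac{h\,\Phi_b(\Delta)}{\Delta\sqrt b}\|\theta\|_1\quad\text{over}\quad\Theta=\{\theta:0\le x_i^T\theta\le U,\ i\in I_2\},$$
and set $\tilde\delta^{(k)}=(\Delta/h)\hat\theta$. If any program has no solution, its output is taken to be zero.

When $\zeta_i=0$, the score of (4.1) is $x_i(1\{0<u_i\le x_i^T\theta\}-h)$. It counts observations in a band of probability about $h$, so its variance is of order $h$. An error in the initial fit moves both edges of the band together, so its effect is multiplied by $h$. Step 2 reduces this effect further for wide pairs.

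**Remark 2.** Steps 1 and 3 are linear programs, and (2.3)–(2.4) is a second-order cone program. For wide pairs, Step 2 takes $np^{O(s)}$ operations. No pair is wide when $b=2s$, so the improvements tabulated in Section 1 are attained in polynomial time.

## 5. Theoretical Properties (continued)

For the lower bounds, let $\tau_1,\dots,\tau_K\in[1/4,3/4]$ have a common spacing $\Delta$. Let $\mathcal P(X)$ be the set of laws satisfying (2.1), the sparsity bounds $s$ and $b$, and Condition 1 with $\underline f=1/8$ and a large absolute constant $\overline f$. Put $\nu=1$ if $K=2$, and $\nu=(b\wedge\log n)^{1/6}$ otherwise.

**Theorem 2.** *Fix $c_0>1$. There are constants $c,C$, depending only on $c_0$, with the following property. Suppose that*
$$2\le b\le s,\quad s\ge3,\quad p\ge s^3\vee C,\quad s\log p\le cn,\quad b\log p\,(\log n)^{3/2}\le n.$$
*Fix $k\ge2$. Let $X$ consist of a column of ones and $p-1$ columns of independent random signs. With probability at least $0.9$, $X$ satisfies Condition 2 with $\kappa=1/2$ and $Q=C$, and*
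$$\inf_{\check\delta}\sup_{\mathbb P\in\mathcal P(X)}\mathbb P\Big[\|\check\delta-\delta^{(k)}\|_2\ge c\Big\{\Big(\sqrt\Delta\,r_b\wedge\frac{\Delta r_b^{2/3}}{\nu}\Big)+r(\Delta\wedge r^{2/3})\Big\}\Big]\ge\frac14,$$
*where the infimum is over all estimators.*

Thus (3.2) is optimal up to constants if $K=2$, if $b$ is bounded, or if $\Delta\ge\nu^2r_b^{2/3}$. Otherwise it is optimal up to the factor $\nu$.

All four expressions in (2.2) are needed. If $b\asymp s$, the rate is $\sqrt\Delta\,r\wedge\Delta r^{2/3}$. If $r_b\le r^{5/3}$, it is $\Delta r\wedge r^{5/3}$, and the difficulty comes from the coefficients that do not change.

For model selection, take any $\lambda>0$ and
$$w_j^{(k)}=1\{|\tilde\beta_j^{(k)}|\le\Lambda r/\kappa\},\qquad v_j^{(k)}=1\{|\tilde\delta_j^{(k)}|\le\Lambda\Phi_b(\Delta_k)/\kappa\}.$$

**Condition 4.** [On the non-zero coefficients] For all $k$,
$$\min_{j\in T^{(k)}}|\beta_j(\tau_k)|>2\Lambda r/\kappa,\tag{5.1}$$
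$$\min_{j\in B^{(k)}}|\delta_j^{(k)}|>2\Lambda\Phi_b(\Delta_k)/\kappa.\tag{5.2}$$

**Theorem 3.** (a) *On the event of Theorem 1, $\{j:v_j^{(k)}=0\}=B^{(k)}$ for each $k$ at which (5.2) holds. Under Condition 4, the supports of $\hat\beta^{(k)}$ and $\hat\delta^{(k)}$ are $T^{(k)}$ and $B^{(k)}$ for all $k$.*

(b) *The event in Theorem 2 can be chosen so that the following also holds. For every estimator $\check B$, some $\mathbb P\in\mathcal P(X)$ has $\min_{j\in B^{(k)}}|\delta_j^{(k)}|\ge c\Phi_1(\Delta)$ and $\mathbb P(\check B\ne B^{(k)})\ge1/4$.*

Condition (5.1) is of the same order as in PHZ. For $\Delta_k\asymp1/K$, they also require slopes $|\delta_j^{(k)}|/\Delta_k\gtrsim Kr$, and $n\gtrsim K^2s\log p$. Here, slopes exceeding a constant times $(\sqrt Kr_b\wedge r_b^{2/3})+r$ suffice, with $n\gtrsim s\log p$. By part (b), (5.2) is the correct order for recovering a given $B^{(k)}$ when $b$ is bounded, or when the second term of (2.2) dominates.

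## 6. Conclusion

Changes between nearby quantile levels can be estimated much more accurately than the coefficients at either level, and one joint estimator achieves both rates.

Our tuning parameters depend on $s$ and on the constants in Conditions 1–2, and we do not claim that the original estimator of PHZ satisfies (3.2). Three questions remain open: the factor $\nu$ on fine grids, a polynomial-time replacement for Step 2, and the sharp selection threshold for general $b$.

## Supplementary Materials

### S1. Preliminary lemmas

Let $\psi(t)=|t|^3\wedge t^2$. For every $a\in\mathbb R^n$,
$$\frac1n\sum_i\psi(a_i)\le8|a|_*^3+4r^2|a|_*^2.\tag{S.1}$$
Indeed, if $a'$ attains $|a|_*$, then each $i$ satisfies $|a_i|\le2|a_i'|$ or $|a_i|\le2|a_i-a_i'|$.

**Lemma 1.** *Let $m,m'\le2s$. For all $v$,*
$$\|v\|_2\le N_m(v)/\kappa,\qquad|Xv|_*\le QN_m(v).$$
*If a bilinear form satisfies $|\mathsf B(z,z')|\le\epsilon|Xz|_*|Xz'|_*$ for all $z,z'\in\mathcal Z$, then $|\mathsf B(v,v')|\le\epsilon Q^2N_m(v)N_{m'}(v')$ for all $v,v'$.*

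*Proof.* We use Maurey's sampling argument (Pisier (1981)). For $v\neq0$, let $Z$ be the average of $m$ independent vectors, each equal to $\|v\|_1\operatorname{sgn}(v_j)\mathbf e_j$ with probability $|v_j|/\|v\|_1$. Then $Z$ is a multiple of an element of $\mathcal Z$, $\mathbb EZ=v$, and
$$\mathbb E|XZ|_2^2\le|Xv|_2^2+\|v\|_1^2/m\le N_m(v)^2.$$
Condition 2 gives $\|Z\|_2\le|XZ|_2/\kappa$ and $|XZ|_*\le Q|XZ|_2$, so Jensen's inequality proves the first two claims. For the last, draw $Z'$ independently from $v'$ in the same way, and use $\mathsf B(v,v')=\mathbb E\mathsf B(Z,Z')$. ∎

**Lemma 2.** *Let $(\phi_i,\xi_i)$, $i\in I\subset\{1,\dots,n\}$, be independent, where $\xi_i\in\{0,1\}$ and $\phi_i$ is a $\xi_i$-Lipschitz function with $\phi_i(0)=0$. Suppose that $\mathbb P(\xi_i=1)\le\pi$ and $\pi\ge(L/n)^{1/3}\vee r^2$. For each $R>0$, with probability at least $1-p^{-5}$,*
$$\sup_{\|v\|_1\le R}\Big|\frac1n\sum_{i\in I}(\phi_i-\mathbb E\phi_i)(x_i^Tv)\Big|\le CR\sqrt{\pi L/n}.$$

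*Proof.* Let $\sigma_i$ be independent signs. The contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)) states that
$$\mathbb E\Psi\Big(\tfrac12\sup_{a\in T}\Big|\sum\sigma_i\varphi_i(a_i)\Big|\Big)\le\mathbb E\Psi\Big(\sup_{a\in T}\Big|\sum\sigma_ia_i\Big|\Big)$$
for bounded $T$, non-negative convex increasing $\Psi$, and 1-Lipschitz $\varphi_i$ vanishing at zero.

Let $Y$ be $n$ times the supremum in the lemma. Note that $\phi_i(x_i^Tv)=\phi_i(\xi_ix_i^Tv)$. Symmetrization, followed by contraction conditionally on the $(\phi_i,\xi_i)$, gives for $t>0$
$$\mathbb Ee^{tY/(4R)}\le\mathbb E\exp\Big(t\max_j\Big|\sum_i\sigma_i\xi_ix_{ij}\Big|\Big)\le2\sum_j\prod_i\mathbb E\cosh(t\xi_ix_{ij}).$$
Treating $|a|\le1$ and $|a|>1$ separately shows that $\mathbb E\cosh(a\xi_i)\le\exp\{\pi a^2+\psi(a)\}$.

Take $t=\sqrt{L/(n\pi)}$. Then $\sum_i\pi t^2x_{ij}^2\le L$. By (S.1), Condition 2(b), and the lower bound on $\pi$,
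$$\sum_i\psi(tx_{ij})\le8nQ^3t^3+4nQ^2r^2t^2\le12Q^3L.$$
Hence $\mathbb Ee^{tY/(4R)}\le p^C$, and Markov's inequality finishes the proof. ∎

Apply Lemma 2 with $\phi_i(t)=1\{i\in I_1\}|t|$ and $\pi=1$. By homogeneity, with probability at least $1-p^{-5}$, both $I=I_1$ and $I=I_2$ satisfy
$$\frac1n\sum_{i\in I}|x_i^Tv|\ge\frac12|Xv|_1-C\sqrt{L/n}\,\|v\|_1\quad\text{for all }v.\tag{S.2}$$

Let $a_0=\underline f/(6\overline f)$. Let $H$ be the Huber function, with $H(0)=H'(0)=0$ and $H''=1_{[-a_0,a_0]}$. It is even and convex, and $H(t)\ge(t^2\wedge a_0|t|)/2$. Put $A=2(c_0+1)/(c_0-1)$.

**Lemma 3.** *There are constants $c_*,C_*$ with the following property. Let $I$ satisfy (S.2), and let $I'\subset I$ have $|I\setminus I'|\le c_*n$. Let $r\le c_*$ and $0<\gamma\le c_*$. Let $\mathcal L$ be continuous and convex on a closed convex set $\Theta\ni\theta^*$, where $\|\theta^*\|_0\le m\le2s$. Suppose that*
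$$\mathcal L(\theta^*+v)-\mathcal L(\theta^*)\ge\frac{\underline f}{2n}\sum_{i\in I'}H(x_i^Tv)-\gamma N_m(v)\tag{S.3}$$
*whenever $\theta^*+v\in\Theta$ and $N_m(v)=C_*\gamma$. Then $\mathcal L+A\gamma m^{-1/2}\|\cdot\|_1$ has a minimizer on $\Theta$, and every minimizer satisfies $N_m(\hat\theta-\theta^*)\le C_*\gamma$.*

*Proof.* The points of $\Theta$ whose penalized loss is at most that of $\theta^*$ form a closed convex set containing $\theta^*$. It suffices to show that this set has no point $\theta^*+v$ with $N_m(v)=C_*\gamma$. Suppose it has one, and let $J$ be the support of $\theta^*$.

Whether or not $v$ lies in the cone of Condition 2(a),
$$\|v_J\|_1\le\sqrt m\,|Xv|_2/\kappa+\|v\|_1/(c_0+1).$$
Also $\|\theta^*\|_1-\|\theta^*+v\|_1\le2\|v_J\|_1-\|v\|_1$. With (S.3), these give
$$\frac{\underline f}{2n}\sum_{I'}H(x_i^Tv)+\gamma N_m(v)\le C_1\gamma|Xv|_2,\qquad C_1=2+2A/\kappa.\tag{S.4}$$

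In particular $N_m(v)\le C_1|Xv|_2$. By Lemma 1, $a=Xv/|Xv|_2$ has $|a|_*\le QC_1$. For $M>0$, (S.1) gives
$$1\le M|a|_1+\frac{M^2}n\sum_i\psi(a_i/M)\le M|a|_1+\frac{8(QC_1)^3}{M}+4r^2(QC_1)^2.$$
Taking $M$ large and $c_*$ small yields $|Xv|_1\ge4c_2|Xv|_2$ for a constant $c_2>0$. By (S.2) and the Cauchy–Schwarz inequality, after decreasing $c_*$,
$$\frac1n\sum_{I'}|x_i^Tv|\ge(2c_2-CC_1r-\sqrt{c_*})|Xv|_2\ge c_2|Xv|_2.$$

Jensen's inequality and (S.4) now give $(\underline f/2)H(c_2|Xv|_2)\le C_1\gamma|Xv|_2$. For small $c_*$, this forces $|Xv|_2\le4C_1\gamma/(\underline fc_2^2)$. So $N_m(v)\le4C_1^2\gamma/(\underline fc_2^2)$, which is a contradiction if $C_*=5C_1^2/(\underline fc_2^2)$. ∎

### S2. Proof of Theorem 1

**Initial estimates.** Condition on a split satisfying (S.2). With $q=x_i^T\beta(\tau_k)$, Condition 1 gives
$$\mathbb E\{\rho_{\tau_k}(y_i-q-t)-\rho_{\tau_k}(y_i-q)\}=\int_0^t\{F_i(q+z)-\tau_k\}\,dz\ge\underline fH(t)/2.$$
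Apply Lemma 2 with $\pi=1$ and $R=\sqrt s\,C_*\gamma$. It verifies (S.3) with $m=s$, $I'=I_1$, and $\gamma=Cr$. Choose $\Lambda_1$ as in Lemma 3. Then, except with probability $Kp^{-5}$,
$$N_s(\tilde\beta^{(k)}-\beta(\tau_k))\le Cr\quad\text{for all }k.\tag{S.5}$$

From now on, we also condition on responses in $I_1$ for which (S.5) holds. Fix $k$, and write
$$q_i=x_i^T\beta(\tau_{k-1}),\qquad g_i=f_i(q_i),\qquad e_i=x_i^T\tilde\beta^{(k-1)}-q_i.$$
Define $q_i^+,g_i^+,e_i^+$ in the same way at level $\tau_k$, and let $\varepsilon_i=\psi(e_i)+\psi(e_i^+)$. By (S.5), Lemma 1, and (S.1),
$$|e|_2\le Cr,\qquad\sum_i\varepsilon_i\le Cnr^3.\tag{S.6}$$

Since $|(f_i^2)'|\le2\overline ff_i$, we have $|f_i(y)^2-g_i^2|\le2\overline f\Delta$ on $[q_i,q_i^+]$. Therefore
$$|g_i^+-g_i|\le D\Delta g_i.\tag{S.7}$$
If $\Delta\le3/(8D)$, it also follows that $f_i\ge\underline f/2$ on this interval, and so $q_i^+-q_i\le2\Delta/\underline f$. Thus $\theta^*=(h/\Delta)\delta^{(k)}$ always belongs to $\Theta$.

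**The corrections.** Put $\mu_i=g_i^+-(1+\zeta_i)g_i$, and note that $|\mu_i|\le C$.

**Lemma 4.** *For a wide pair and a suitable constant $\Lambda_2$, with conditional probability at least $1-2p^{-5}$,*
$$\Big|\frac1n\sum_{i\in I_2}\mu_i(x_i^Tz)(x_i^Tz')\Big|\le Cr^{2/3}|Xz|_*|Xz'|_*\quad\text{for all }z,z'\in\mathcal Z.$$

*Proof.* Let $\alpha$ correspond to $(z,z')$. Put $a=Xz/|Xz|_*$, $a'=Xz'/|Xz'|_*$, and $o_i=r^{2/3}(|a_i|\vee|a_i'|)$. Both $\omega_i^3$ and $|\alpha_i-r^{4/3}a_ia_i'|$ are at most $\psi(o_i)$. By (S.1),
$$\sum_i\omega_i^3\le24nr^2,\qquad\sum_i|\alpha_i-r^{4/3}a_ia_i'|\le24nr^2.\tag{S.8}$$
Also $|\mathcal Z|\le(2p+1)^{2s}$, so $\log|\mathcal A|\le8sL=8nr^2$.

Relabel $I_2$ as $1,2,\dots$, and let $\mathbb E_{i-1}$ denote expectation given the earlier responses, which determine $\zeta_i$. Condition 1 gives
$$\big|\mathbb P(0<u_i\le\omega_i)-\omega_ig_i\big|\le\overline f\omega_i\{\omega_i+(|e_i|\wedge1)\},$$
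and likewise for $u_i^+$. Since $\omega_i^2(|e_i|\wedge1)\le\omega_i^3+\psi(e_i)$, we obtain
$$|\mathbb E_{i-1}S_i-\alpha_i\mu_i|\le C(\omega_i^3+\varepsilon_i),\qquad\mathbb E_{i-1}S_i^2\le C\omega_i^3,\qquad|S_i|\le C.$$
We can therefore fix $\Lambda_2$ so that
$$\mathbb E_{i-1}e^{\pm S_i(\alpha)}\le1\pm\alpha_i\mu_i+\Lambda_2(\omega_i^3+\varepsilon_i).\tag{S.9}$$

By (S.7), $\mu_i\le0$ when $\zeta_i=D\Delta$, and $\mu_i\ge0$ when $\zeta_i=-D\Delta$. The rule in Step 2 thus ensures that
$$\mu_i\sum_\alpha\alpha_iM_i(\alpha)\le0.$$
Let $V_i=\sum_\alpha M_i(\alpha)e^{S_i(\alpha)}$ and $V_0=|\mathcal A|$. By (S.9),
$$\mathbb E_{i-1}V_i\le\sum_\alpha M_i(\alpha)e^{\Lambda_2(\omega_i^3+\varepsilon_i)}=e^{\Lambda_2\varepsilon_i}V_{i-1}.$$
Markov's inequality, (S.6), and (S.8) show that $\max_\alpha\sum_{I_2}S_i(\alpha)\le Cnr^2$, except with probability $p^{-5}$.

The other sign in (S.9) gives, for each $\alpha$,
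$$\mathbb E\exp\sum_{I_2}\{\alpha_i\mu_i-S_i(\alpha)-\Lambda_2(\omega_i^3+\varepsilon_i)\}\le1.$$
By a union bound, $\max_\alpha\sum_{I_2}\{\alpha_i\mu_i-S_i(\alpha)\}\le Cnr^2$, except with probability $p^{-5}$.

Adding the two bounds and using $\mathcal A=-\mathcal A$ gives $|\sum_{I_2}\alpha_i\mu_i|\le Cnr^2$. Remove the truncation by (S.8), and divide by $nr^{4/3}$. ∎

**The difference estimate.** We verify (S.3) for the loss (4.1). Let $\theta^*+v\in\Theta$, $t_i^*=x_i^T\theta^*$, and $t_i=x_i^Tv$. Put $\phi_i(t)=1\{u_i>0\}(t-u_i)_+$ and $\bar\phi_i=\mathbb E\phi_i$. For $t\ge0$,
$$\bar\phi_i'(t)=F_i(q_i+e_i+t)-F_i(q_i+e_i).$$
Then $\mathcal L(\theta^*+v)-\mathcal L(\theta^*)=A_1+A_2+A_3+A_4$, where all sums are over $I_2$ and
$$\begin{aligned}
A_1&=\tfrac1n\textstyle\sum\{\bar\phi_i(t_i^*+t_i)-\bar\phi_i(t_i^*)-\bar\phi_i'(t_i^*)t_i\},\\
A_2&=\tfrac1n\textstyle\sum\{(\phi_i-\bar\phi_i)(t_i^*+t_i)-(\phi_i-\bar\phi_i)(t_i^*)\},\\
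A_3&=-\tfrac1n\textstyle\sum t_i\zeta_i\{1\{u_i\le0\}-F_i(q_i+e_i)\},\\
A_4&=\tfrac1n\textstyle\sum t_i\eta_i,\qquad\eta_i=\bar\phi_i'(t_i^*)-h-\zeta_i\{F_i(q_i+e_i)-\tau\}.
\end{aligned}$$
Let $\gamma_0=h\Phi_b(\Delta)/\Delta$. The definition of $h$ gives $\sqrt h\,r_b\le\gamma_0\le3r^{2/3}$.

*The term $A_1$.* Let $I'=\{i\in I_2:|e_i|\le a_0\}$. By (S.6), $|I_2\setminus I'|\le Cnr^3$. If $h=\Delta$, then $q_i+t_i^*=q_i^+$. If $h>\Delta$, then Condition 3 gives $U<\infty$ and $t_i^*\le U\le a_0$. In both cases, $f_i(q_i+e_i+t_i^*+t)\ge\underline f/2$ for $i\in I'$ and $|t|\le a_0$. Since every $\bar\phi_i$ is convex,
$$A_1\ge\frac{\underline f}{2n}\sum_{I'}H(t_i).$$

*The term $A_2$.* On $[0,U]$, the function $\phi_i$ is Lipschitz with constant $\xi_i=1\{0<u_i\le U\}$. Extend it by constants outside this interval. We have $\mathbb P(\xi_i=1)\le1\wedge\overline fU\le Ch$, and $h\ge(L/n)^{1/3}\vee r^2$. Apply Lemma 2 to $\phi_i(t_i^*+\cdot)-\phi_i(t_i^*)$. For any one prescribed value of $N_b(v)$, except with probability $p^{-5}$,
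$$|A_2|\le C\sqrt h\,r_bN_b(v)\le C\gamma_0N_b(v),$$
uniformly in $v$. The constant does not depend on the prescribed value.

*The term $A_3$.* The $\zeta_i$ are predictable and bounded by $D\Delta$. Apply the Azuma–Hoeffding inequality to each column of $X$. Except with probability $p^{-5}$, for all $v$,
$$|A_3|\le C\Delta\sqrt{L/n}\,\|v\|_1\le C\gamma_0N_b(v).$$

*The term $A_4$, when the pair is not wide.* Here $\zeta_i=0$. The derivative of $e\mapsto F_i(q_i+e+t_i^*)-F_i(q_i+e)$ is at most $\overline f(t_i^*\wedge1)\le Ch$ in absolute value.

If $h=\Delta$, the value of this function at $e=0$ is exactly $h$. If $h>\Delta$, its value is $g_it_i^*+O(h^2)$, while
$$h=(h/\Delta)\{F_i(q_i^+)-F_i(q_i)\}=g_it_i^*+O(h\Delta).$$
Hence $|\eta_i|\le Ch|e_i|+Ch^21\{h>\Delta\}$. If $h>\Delta$, then $h=r_b^{2/3}\vee r$, and so $h^2\le\sqrt h\,r_b+hr$. By (S.6),
$$|A_4|\le C(\sqrt h\,r_b+hr)N_b(v).$$

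It remains to check that $hr\le C\gamma_0$, that is, $\Delta r\le C\Phi_b(\Delta)$. This is immediate if $\Delta\le r^{2/3}$. Otherwise $r^{2/3}<\Delta\le b/s$. Then $\Delta r\le\sqrt\Delta\,r_b\le2\Delta r_b^{2/3}$, since $r_b\le\sqrt2\,r$.

*The term $A_4$, when the pair is wide.* Here $b<s$ and $h=\Delta$, so
$$\eta_i=\{F_i(q_i^++e_i)-\tau_k\}-(1+\zeta_i)\{F_i(q_i+e_i)-\tau_{k-1}\}=\mu_ie_i+O(e_i^2\wedge|e_i|).$$
Lemmas 1 and 4, together with (S.5), give
$$\Big|\frac1n\sum_{I_2}\mu_ie_it_i\Big|\le Cr^{5/3}N_b(v).$$
For the remainder, use $|x|(y^2\wedge|y|)\le\psi(x)+\psi(y)$ with $x=rt_i/|Xv|_*$ and $y=e_i$. By (S.1), (S.6), and Lemma 1,
$$\frac1n\sum_i|t_i|(e_i^2\wedge|e_i|)\le Cr^2|Xv|_*\le Cr^2N_b(v).$$
As $r^{5/3}\le\gamma_0$ for a wide pair, again $|A_4|\le C\gamma_0N_b(v)$.

These bounds prove (S.3) with $m=b$ and $\gamma=C\gamma_0$, the prescribed value of $N_b(v)$ being $C_*\gamma$. Condition 3 supplies the smallness requirements of Lemma 3. With the corresponding $\Lambda_3$, we obtain $N_b(\hat\theta-\theta^*)\le C\gamma_0$, that is,
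$$N_b(\tilde\delta^{(k)}-\delta^{(k)})\le C\Phi_b(\Delta_k).\tag{S.10}$$

**The joint estimate.** The exceptional events have total probability at most $5Kp^{-5}\le p^{-2}$. Take $\Lambda$ at least as large as the constants in (S.5) and (S.10). Then the truth is feasible, and every feasible point satisfies
$$N_s(\hat\beta^{(k)}-\beta(\tau_k))\le2\Lambda r,\qquad N_b(\hat\delta^{(k)}-\delta^{(k)})\le2\Lambda\Phi_b(\Delta_k).\tag{S.11}$$
Lemma 1 gives (3.1) and (3.2).

Finally, the objective at a solution is no larger than at the truth. Thus $W_2$ times the left side of (3.3) is at most
$$W_1\Big\{\sum_k\|\hat\beta^{(k)}-\beta(\tau_k)\|_1+\lambda\sum_{k\ge2}\|\hat\delta^{(k)}-\delta^{(k)}\|_1/\Delta_k\Big\},$$
and (3.3) follows. ∎

### S3. Proof of Theorem 2

**The design.** Multiplying the rows by independent signs changes neither part of Condition 2. For this step, we may therefore take all entries to be independent signs.

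For such a matrix, Condition 2(a) holds with $\kappa=1/2$ and probability at least $1-2e^{-cn}$, once $n\ge CsL$ (Rudelson and Zhou (2013)).

For part (b), we use Talagrand's inequality: a convex $\ell$-Lipschitz function of independent signs exceeds its median by $u$ with probability at most $4e^{-u^2/(16\ell^2)}$. For a unit vector $v$, the map $X\mapsto|Xv|_*$ is convex, with $\ell=1/(r\sqrt n)=(sL)^{-1/2}$. Its median is at most $2\mathbb E|Xv|_3\le C$.

The unit spheres on all supports of size $2s$ have $1/2$-nets with at most $(5p)^{2s}$ points in total. A union bound gives $|Xv|_*\le C\|v\|_2$ for all $2s$-sparse $v$, with probability at least $0.99$. So Condition 2 holds with probability at least $0.95$.

**Common notation.** Let $F_0$ be the logistic distribution function. Its density satisfies $f_0=F_0(1-F_0)$ and $|(\log f_0)'|\le1$. Put $a_l=F_0^{-1}(\tau_l)$ for $l=1,\dots,K$, and $d=a_k-a_{k-1}$. Every gap $a_l-a_{l-1}$ lies in $[4\Delta,16\Delta/3]$.

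Fix a smooth odd function $G$, supported on $[-1,1]$, with $|G'|\le1$ and $G(z)=z$ for $|z|\le1/4$. Let $\epsilon>0$ be a small absolute constant.

For $m\le s$, take $m$ disjoint blocks in $\{3,\dots,p\}$, each of size $P=\lfloor(p-2)/m\rfloor\ge p/(2m)$. A *transversal* consists of one index from each block.

**The first term.** Let $m=b-1$ and $\sigma=\epsilon\{(r_b/\sqrt\Delta)\wedge(r_b^{2/3}/\nu)\}$. At most $2^mP^{m/2}$ transversals share more than $m/2$ indices with a given one. Greedy selection gives $M\ge(P/4)^{m/2}$ transversals with pairwise overlaps at most $m/2$. For large $p$, $\log M\ge bL/8$.

For each selected transversal $S$, choose signs in $\theta=\sigma m^{-1/2}\sum_{j\in S}\pm\mathbf e_j$ so that $t=X\theta$ satisfies
$$|t|_3\le C\sigma,\qquad\max_i|t_i|\le C\sigma\sqrt{b\wedge\log n}.$$
Random signs achieve this with positive probability, by the inequalities of Markov and Hoeffding. Since $r_b^{2/3}\sqrt{\log n}\le1$, we have $\max_i|t_i|\le1/2$ for small $\epsilon$.

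Let $h_i=4d\vee|t_i|$ if $K=2$, and $h_i=4d\vee\max_l|t_l|$ otherwise. Let $y_i$ be the image of a logistic variable under
$$\mathcal T_i(z)=z+t_ih_iG\big((z-a_{k-1})/h_i\big).$$
We have $1/2\le\mathcal T_i'\le3/2$ and $|\mathcal T_i''|\le C$. Hence $f_i=(f_0/\mathcal T_i')\circ\mathcal T_i^{-1}$ satisfies Condition 1.

The quantiles at $\tau_{k-1}$ and $\tau_k$ are $a_{k-1}$ and $a_k+d\,x_i^T\theta$. If $K>2$, the other quantiles $\mathcal T_i(a_l)$ are also linear in $x_i$, because $h_i$ does not depend on $i$. All coefficients are supported on $\{1\}\cup S$. So the law belongs to $\mathcal P(X)$, and
$$\delta^{(k)}=d(\mathbf e_1+\theta).$$

The densities $f_i$ and $f_0$ agree outside an interval of length $2h_i\le C$, and $|f_i/f_0-1|\le C|t_i|$ inside it. Bound each Kullback–Leibler divergence by the $\chi^2$ divergence. The divergence of the joint law from the logistic product law is then at most
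$$C\sum_it_i^2h_i\le Cn(\sigma^2\Delta+\nu^3\sigma^3)\le C\epsilon^2bL.$$
By Fano's inequality, every test among the $M$ laws has average error at least $1-(C\epsilon^2bL+\log2)/\log M\ge1/2$. Their vectors $\delta^{(k)}$ are at least $d\sigma$ apart. This proves the bound with the first term, for every sign design.

**The second term.** Let $m=s-2$ and $\sigma_0=\epsilon r$. We distinguish two cases.

(i) If $\Delta\le\epsilon\sigma_0$, put $\sigma=\sigma_0$, $w=\sigma/4$, and $\Gamma(z,t)=w^2G(z/w)-wG(z)$.

(ii) If $\Delta>\epsilon\sigma_0$, put $\sigma=\epsilon^2\sigma_0$, $w=\Delta\wedge\sigma_0^{2/3}$, and $\Gamma(z,t)=\operatorname{sgn}(t)w^2G(z/w)$. Then $\sigma\le\epsilon w$.

For a transversal $S$, let $v_S=\sigma m^{-1/2}\sum_{j\in S}\mathbf e_j$. For $\varsigma=\pm1$, define
$$F(y\mid t,\varsigma)=F_0(y-t)+\varsigma\,\Gamma(y-t-a_k,t).$$
For small $r$, this is a distribution function with density $f(y\mid t,\varsigma)\ge f_0(y-t)/2$. Under $\mathbb P_S$, let $y_i$ have distribution $F(\cdot\mid x_i^Tv_S,x_{i2})$.

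Now let $t$ be $\sigma m^{-1/2}$ times a sum of $m$ independent signs, and put
$$\tilde F(y\mid\varsigma)=\mathbb EF(y\mid t,\varsigma)=\mathbb EF_0(y-t)+\varsigma R(y),\qquad R(y)=\mathbb E\Gamma(y-t-a_k,t).$$
Write $\tilde f$ for its density. Under $\mathbb P_0$, let $y_i$ have distribution $\tilde F(\cdot\mid x_{i2})$.

*Membership in the model.* The function $\mathbb EF_0(\cdot-t)$ and its derivative differ from $F_0$ and $f_0$ by $O(\sigma^2)$. All the above distribution functions and densities are therefore within $O(w+\sigma^2)$ of shifted logistic ones. The densities have bounded continuous derivatives. For small $r$, they exceed $1/8$ at all quantiles of level in $[0.2,0.8]$. So Condition 1 holds.

Under $\mathbb P_0$, each quantile is a function of $x_{i2}\in\{\pm1\}$, hence linear in $(1,x_{i2})$.

Under $\mathbb P_S$ in case (i), each quantile is $x_i^Tv_S$ plus such a function. Moreover, $\Gamma$ vanishes for $|z|\le w/4$, and $d\le w/4$. In case (ii), $\Gamma(a_l-a_k,t)=0$ for all $l$, so the quantiles are $x_i^Tv_S+a_l$.

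Thus all these laws belong to $\mathcal P(X)$, and $\delta^{(k)}=d\,\mathbf e_1$ under every $\mathbb P_S$.

*Separation.* Let $d_\pm$ be the distance between the $\tau_{k-1}$- and $\tau_k$-quantiles of $\tilde F(\cdot\mid\pm1)$. Under $\mathbb P_0$,
$$\delta^{(k)}=\tfrac12(d_++d_-)\mathbf e_1+\tfrac12(d_+-d_-)\mathbf e_2.$$
We claim that
$$d_+-d_-\ge cr(\Delta\wedge r^{2/3}).\tag{S.12}$$
Since $\mathbb Et^4\le3\sigma^4$, the Paley–Zygmund inequality gives $\mathbb P(|t|>\sigma/2)\ge3/16$.

In case (i), $R(a_k)=0$ by symmetry. The four quantiles thus lie in an interval $J$ around $a_k$ of radius $C(\Delta+\sigma^2)\le w/4$. On $J$,
$$R'(y)\le w\,\mathbb P(|t|\le2w)-w\{1-2\mathbb P(|t|>1/8)\}\le-w/8.$$
Consequently
$$\inf_J\tilde f(\cdot\mid-1)-\sup_J\tilde f(\cdot\mid1)\ge w/4-C(\Delta+\sigma^2)\ge w/8.$$
The mean value theorem gives $d_+-d_-\ge c\Delta w$, which proves (S.12).

In case (ii), $|G(z)-z|\le Cz^2$ gives
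$$R(a_k)=-w^2\mathbb EG(|t|/w)\le-w\mathbb E|t|+C\sigma^2\le-w\sigma/16.$$
Since $d\ge4w$, we also have $|R(a_{k-1})|\le w^2\mathbb P(|t|\ge3w)\le\sigma^2$.

So the $\tau_k$-quantile of $\tilde F(\cdot\mid1)$ exceeds that of $\tilde F(\cdot\mid-1)$ by at least $cw\sigma$. The two $\tau_{k-1}$-quantiles differ by at most $C\sigma^2$. These two constants do not depend on $\epsilon$, and $\sigma\le\epsilon w$. Hence (S.12) follows.

*Indistinguishability.* We have $e^{-|t|}\le f_0(y-t)/f_0(y)\le e^{|t|}$, and so $\tilde f\ge f_0/4$. Bounding a variance by the mean squared deviation from $f_0(y)$ gives
$$V:=\max_\varsigma\int\frac{\operatorname{Var}_tf(y\mid t,\varsigma)}{\tilde f(y\mid\varsigma)}\,dy\le C\,\mathbb E(e^{|t|}-1)^2+C\,\mathbb E\Big[e^{|t|}\int(\partial_z\Gamma)^2dz\Big]\le C\sigma_0^2.$$
The last step uses that $t$ is sub-Gaussian, and that the inner integral is $O(w^2)$ in case (i) and $O(w^3)$ in case (ii). For small $\epsilon$, $nV/m\le L/4$.

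A symmetric function $g$ of $m$ signs has Walsh coefficients $\hat g_l$ that depend only on the degree $l$. Evaluate it on two sets of $m$ independent signs having $j$ in common. The covariance of the two values is
$$\sum_{l\ge1}\binom jl\hat g_l^2\ \in\ \Big[0,\ \frac jm\operatorname{Var}g\Big].$$

Let $\bar{\mathbb P}$ be the average of $\mathbb P_S$ over all transversals. For independent uniform transversals, $|S\cap S'|$ is binomial with parameters $m$ and $1/P$. Expand the squared likelihood ratio, use the independence of the rows of $X$, and apply the covariance bound conditionally on $x_{i2}$. This gives
$$1+\mathbb E_X\chi^2(\bar{\mathbb P},\mathbb P_0)\le\mathbb E_{S,S'}\Big(1+\frac{V|S\cap S'|}{m}\Big)^n\le\exp\Big(\frac{mp^{1/4}}{P}\Big)\le\exp(2p^{-1/12}),$$
where we used $m\le p^{1/3}$.

For large $p$, Markov's inequality shows that $\chi^2(\bar{\mathbb P},\mathbb P_0)\le1$ with probability at least $0.95$ over $X$. For these designs, the total variation distance is at most $1/2$. Every test of $\mathbb P_0$ against $\{\mathbb P_S\}$ then errs with probability at least $1/4$ under one of these laws. By (S.12), this proves the bound with the second term.

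The larger of the two terms is at least half their sum, which completes the proof. ∎

### S4. Proof of Theorem 3

(a) The truth satisfies (2.4), so Lemma 1 gives
$$\|\tilde\beta^{(k)}-\beta(\tau_k)\|_\infty\le\Lambda r/\kappa,\qquad\|\tilde\delta^{(k)}-\delta^{(k)}\|_\infty\le\Lambda\Phi_b(\Delta_k)/\kappa.$$
The first claim follows. Under Condition 4, all weights equal zero on the true supports and one elsewhere. The truth then has objective value zero, and so does every solution. Hence there are no false positives. By (S.11), Lemma 1, and Condition 4, there are no false negatives.

(b) Use the first construction of Section S3 with $b=2$. Its laws have distinct sets $B^{(k)}$, and their non-zero differences are at least $c(\sqrt\Delta\,r_1\wedge\Delta r_1^{2/3})$ in size.

In the second construction, $B^{(k)}=\{1\}$ under each $\mathbb P_S$, and $B^{(k)}=\{1,2\}$ under $\mathbb P_0$. By (S.12), the non-zero differences are at least $cr(\Delta\wedge r^{2/3})$.

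In either construction, an estimator of $B^{(k)}$ yields a test, so it errs with probability at least $1/4$ under some law. The construction with the larger signal proves the claim. ∎
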